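# NUCLEAR RANK AND SYMMETRIC NUCLEAR RANK OF REAL TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedland and Lim showed that a symmetric tensor attains its nuclear norm on a symmetric rank-one decomposition. We determine how many additional terms this symmetry can cost. For real symmetric tensors of order $d\ge3$, the symmetric nuclear rank is at most $d$ times the nuclear rank, and the factor $d$ is optimal as the dimension tends to infinity. The analogue of Comon's conjecture for nuclear rank is therefore false over $\mathbb R$ in every order $d\ge 3$, although it holds over $\mathbb C$ and in dimension two. For real partially symmetric tensors with blocks of sizes $d_1,\dots,d_l$ and total order at least three, the optimal dimension-free factor is $d_1\cdots d_l$. In large dimension, we also obtain open sets of real symmetric tensors whose $\ell^1$-penalized approximation by $r$ rank-one terms is strictly better than any by $(d-\varepsilon)r$ symmetric terms.

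## 1. Introduction

The eigenvalue decomposition of a real symmetric matrix attains the nuclear norm, has the fewest possible terms, and is symmetric. We ask whether a symmetric tensor has a decomposition that attains the nuclear norm, is shortest among those that do, and is symmetric.

Call a tensor product of unit vectors a *term*. The nuclear norm of $A\in(\mathbb R^n)^{\otimes d}$ is

$$\|A\|_*=\min\Big\{\sum_{i=1}^r\lambda_i: A=\sum_{i=1}^r\lambda_iT_i,\ \lambda_i>0,\ T_i\text{ terms},\ r\in\mathbb N\Big\}.$$

A minimizer is a *nuclear decomposition*. The least length $r$ of a minimizer is the *nuclear rank* $\operatorname{nrank}A$, introduced by Friedland and Lim [5].

Fix positive integers $\mathbf d=(d_1,\dots,d_l)$ with sum $d$, and write

$$\mathsf S^{\mathbf d}(\mathbb R^n)=\mathsf S^{d_1}(\mathbb R^n)\otimes\cdots\otimes\mathsf S^{d_l}(\mathbb R^n).$$

The case $l=1$ is that of symmetric tensors. A term is *symmetric* if it has the form $\pm x_1^{\otimes d_1}\otimes\cdots\otimes x_l^{\otimes d_l}$. Friedland and Lim [5] extended Banach's theorem [1] by proving that every $B\in\mathsf S^{\mathbf d}(\mathbb R^n)$ has a nuclear decomposition into symmetric terms. The least length of such a decomposition is the *symmetric nuclear rank* $\operatorname{snrank}B$.

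Comon's conjecture [3] predicted that imposing symmetry never lengthens a shortest rank-one decomposition. The theorem of Friedland and Lim is its counterpart for the total weight of a decomposition. The counterpart for length would be $\operatorname{snrank}B=\operatorname{nrank}B$. We show that this fails and find the exact extent of the failure.

**Theorem 1.1.** *Let $d=d_1+\cdots+d_l\ge3$ and $D=d_1\cdots d_l$.*

*(i) Every $B\in\mathsf S^{\mathbf d}(\mathbb R^n)$ satisfies*
$$\operatorname{nrank}B\le\operatorname{snrank}B\le D\operatorname{nrank}B.$$

*(ii) There is a constant $C$, depending only on $\mathbf d$, such that for every $n$ some nonzero $B\in\mathsf S^{\mathbf d}(\mathbb R^n)$ satisfies*
$$\operatorname{snrank}B\ge(D-Cn^{-1/4})\operatorname{nrank}B.$$

In particular,

$$\lim_{n\to\infty}\ \max_{0\ne B\in\mathsf S^d(\mathbb R^n)}\frac{\operatorname{snrank}B}{\operatorname{nrank}B}=d\qquad(d\ge3).$$

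The short decompositions in (ii) are very nearly symmetric: within each block, all factors of a term but one coincide. As a concrete instance, there is a symmetric $58\times58\times58$ tensor with symmetric nuclear rank $381$ and nuclear rank at most $262$.

Counterexamples to Comon's conjecture for ordinary rank originate in the work of Shitov [10]. See Wang and Seigal [11] for a real example and Lovitz [8] for one of format $27\times27\times27$. Those results place no restriction on the weights, and they do not decide the present question. Conversely, our lower bounds use positivity in an essential way and say nothing about ordinary rank. Nie [9] gave algorithms for computing symmetric nuclear decompositions.

The closest earlier work concerns the points at which a symmetric multilinear form attains its norm. In order at least three, these points are collinear over $\mathbb C$, by Hübener, Kleinmann, Wei, González-Guillén and Gühne [7]. They are coplanar over $\mathbb R$, by Carando and Rodríguez [2]; see also Friedland [4]. Part (i) is a short consequence of the real result and of [5].

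The main work is part (ii). A nonsymmetric term can replace $d$ symmetric ones, but the nonsymmetric parts of all the terms must then cancel. We make them cancel along a single linear relation whose coefficients are almost all positive. We then modify a bounded number of the summands with positive coefficient, so that a symmetric decomposition cannot use the same relation to shorten itself.

**1.1. Outline.** Section 2 recalls the dual description of nuclear decompositions, and Section 3 proves the upper bound. Section 4 treats binary tensors, for which the two ranks agree. Sections 5 and 6 construct a dual certificate and a suitable linear relation. Section 7 combines them to prove the lower bound. Section 8 gives the consequence for penalized approximation, and Section 9 compares the real and complex cases.

## 2. Nuclear decompositions and contact terms

Until Section 9, all tensor products are over $\mathbb R$. An unlabeled norm is the Hilbert–Schmidt norm. We identify tensors with multilinear forms through the inner product. The spectral norm $\|F\|_\sigma=\max_T\langle F,T\rangle$, with $T$ ranging over terms, is dual to the nuclear norm. When $\|F\|_\sigma\le1$, a term $T$ with $\langle F,T\rangle=1$ is a *contact term* of $F$.

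The following is the optimality criterion of [5].

**Lemma 2.1.** *Let $\|F\|_\sigma\le1$.*

*(a) If $\langle F,A\rangle=\|A\|_*$, then a decomposition of $A$ is nuclear if and only if all its terms are contact terms of $F$.*

*(b) If $A$ is a positive combination of contact terms of $F$, then $\langle F,A\rangle=\|A\|_*$.*

*Moreover, for every $A\in\mathsf S^{\mathbf d}(\mathbb R^n)$ there is an $F\in\mathsf S^{\mathbf d}(\mathbb R^n)$ with $\|F\|_\sigma\le1$ and $\langle F,A\rangle=\|A\|_*$.*

*Proof.* Any decomposition satisfies $\langle F,A\rangle\le\|A\|_*\le\sum_i\lambda_i$. The outer quantities agree exactly when every term is a contact term. This gives (a) and (b). For the last assertion, choose $F$ by duality and average it over permutations within the blocks. $\square$

Our basic example is in the Euclidean plane, which we write as $\mathbb C$. The real $m$-linear form

$$R_m(z_1,\dots,z_m)=\operatorname{Re}(z_1\cdots z_m)$$

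has spectral norm one. Its contact terms are those with $z_1\cdots z_m=1$. For $|\zeta|=1$, choose $b$ with $b^2=\zeta$ and put

$$\tau_m(\zeta)=\bar b^{\,m-1}\otimes b^{\otimes(m-1)}. \tag{1}$$

The first factor is a power of a complex number. The tensor $\tau_m(\zeta)$ does not depend on the sign of $b$, and it is a contact term of $R_m$. We need two further properties.

- The symmetric contact terms of $R_m$ are the tensors $b^m\cdot b^{\otimes m}$ with $b^m=\pm1$. These are exactly the $m$ tensors $\tau_m(\zeta)$ with $\zeta^m=1$. They are linearly independent, since up to sign they are $m$th powers of $m$ pairwise nonparallel vectors.
- Each entry of $\tau_m(\zeta)$ is a real trigonometric polynomial in $\zeta$ of degree at most $m-1$. Indeed, its frequencies in $b$ are even and at most $2(m-1)$ in absolute value.

## 3. Symmetrizing a nuclear decomposition

The next lemma shows that $R_m$ accounts for every nonsymmetric contact term. It is essentially the real case of the result of Carando and Rodríguez [2]. We include a proof of the form that we use.

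**Lemma 3.1.** *Let $G$ be a real symmetric $m$-linear form with $m\ge2$ and $\|G\|_\sigma=1$. Suppose that $G(x_1,\dots,x_m)=1$ for unit vectors that are not all parallel. Then these vectors span a plane $\Pi$, and some linear isometry $\Pi\cong\mathbb C$ identifies $G|_\Pi$ with $R_m$.*

*Proof.* Assume that $x_1\ne\pm x_2$ and let $\Pi=\operatorname{span}(x_1,x_2)$. The symmetric operator $M$ representing $G(\cdot,\cdot,x_3,\dots,x_m)$ is a contraction with $\langle Mx_1,x_2\rangle=1$. It therefore exchanges $x_1$ and $x_2$, and acts on $\Pi$ as a reflection. Hence

$$G(u,Mu,x_3,\dots,x_m)=1\qquad\text{for every unit }u\in\Pi. \tag{2}$$

Let $E_\pm$ be the $\pm1$ eigenspaces of $M$, and choose unit vectors $e\in\Pi\cap E_+$ and $f\in\Pi\cap E_-$.

Suppose that $m\ge3$. Put $w=x_3$ and $H=G(\cdot,\cdot,\cdot,x_4,\dots,x_m)$. The functional $H(e,e,\cdot)$ has norm at most one and equals $1$ at $w$. Thus, identifying functionals with vectors, $H(e,e,\cdot)=w$. Likewise $H(f,f,\cdot)=-w$. A trace does not depend on the orthonormal basis, so this argument proves the following general fact:

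> If $H(u,v,w')=1$ for unit vectors with $u\ne\pm v$, then $H(a,a,\cdot)+H(a',a',\cdot)=0$ for every orthonormal basis $a,a'$ of $\operatorname{span}(u,v)$.

If $w$ is parallel to $e$ or $f$, then $w\in\Pi$. Otherwise apply this fact to $(e,w,e)$. A unit vector $e'\in\operatorname{span}(e,w)$ orthogonal to $e$ satisfies $H(e',e',w)=-1$, so $e'\in E_-$ and $w\in\mathbb Re+E_-$. The triple $(f,-w,f)$ similarly gives $w\in\mathbb Rf+E_+$. Since $E_+\perp E_-$, we conclude that $w\in\Pi$. The same holds for $x_4,\dots,x_m$.

Now describe unit vectors of $\Pi$ by angles. By (2), two nonparallel arguments may be rotated through opposite angles without changing the value $1$. One such rotation makes the first argument nonparallel to all the others. Small rotations of the first argument against each of the others then show that $G=1$ on an open subset of a hyperplane $\theta_1+\cdots+\theta_m=\theta_0$. By analyticity, $G=1$ on the whole hyperplane.

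Expand

$$G(\theta)=\sum_{\epsilon\in\{\pm1\}^m}c_\epsilon e^{\mathrm i\epsilon\cdot\theta}.$$

On this hyperplane, the exponentials with $\epsilon\ne\pm(1,\dots,1)$ have distinct nonzero frequencies. Their coefficients must vanish. Thus $G|_\Pi=\operatorname{Re}(cz_1\cdots z_m)$ with $|c|=1$, and a rotation of $\Pi$ makes $c=1$. $\square$

**Lemma 3.2.** *Let $T$ be a contact term of a real symmetric $m$-linear form $G$ of norm one. Then the symmetrization $\operatorname{Sym}T$ is a convex combination of at most $m$ symmetric contact terms of $G$.*

*Proof.* If $T$ is symmetric there is nothing to prove. Otherwise, by Lemma 3.1, we may restrict to a plane and assume that $G=R_m$. We have

$$1=\langle G,\operatorname{Sym}T\rangle\le\|\operatorname{Sym}T\|_*\le1.$$

By [5], $\operatorname{Sym}T$ has a symmetric nuclear decomposition in this plane. Its terms are contact terms by Lemma 2.1, and $R_m$ has only $m$ symmetric contact terms. $\square$

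*Proof of Theorem 1.1(i).* The first inequality is immediate. For the second, take a shortest nuclear decomposition of $B$ and a form $F\in\mathsf S^{\mathbf d}(\mathbb R^n)$ as in Lemma 2.1.

Fixing the factors of a term outside the first block turns $F$ into a symmetric $d_1$-linear form of norm one. By Lemma 3.2, symmetrizing the first block replaces that term by a convex combination of at most $d_1$ contact terms of $F$, each symmetric in the first block. Repeat this in the other blocks. The tensor $B$ and the total weight do not change, and the length is multiplied by at most $D$. $\square$

## 4. Binary tensors

There is no gap within a single plane.

**Proposition 4.1.** *Every $B\in\mathsf S^d(\mathbb R^2)$, $d\ge2$, satisfies $\operatorname{snrank}B=\operatorname{nrank}B$.*

*Proof.* Take a shortest nuclear decomposition. We may assume that it contains a nonsymmetric term. By Lemmas 2.1 and 3.1, we may then assume that $\langle R_d,B\rangle=\|B\|_*$. Consequently

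$$B=\sum_{\zeta^d=1}p_\zeta\tau_d(\zeta),\qquad p_\zeta\ge0,$$

and $\operatorname{snrank}B$ is the number of nonzero $p_\zeta$.

Define a real-linear map $L$ from tensors to complex $d\times d$ matrices, indexed by $0,\dots,d-1$, as follows. For $j\le k$, the $(j,k)$ entry of $L(z_1\otimes\cdots\otimes z_d)$ is the product of the $z_s$, with those having $j<s\le k$ conjugated. For $j>k$, it is the conjugate of the $(k,j)$ entry.

On a contact term of $R_d$, every entry equals $\bar g_jg_k$, where $g_k=\prod_{s\le k}\bar z_s^{\,2}$. So $L$ sends contact terms to matrices of rank one, and $\operatorname{rank}L(B)\le\operatorname{nrank}B$.

For $\tau_d(\zeta)$ with $\zeta^d=1$, we have $g_k=\bar\zeta^{\,k}$. These $d$ vectors are orthogonal, so $\operatorname{rank}L(B)$ is the number of nonzero $p_\zeta$. $\square$

Our counterexamples will combine many planes. For $\zeta=(\zeta_1,\dots,\zeta_l)$ on the unit torus, put

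$$T(\zeta)=\tau_{d_1}(\zeta_1)\otimes\cdots\otimes\tau_{d_l}(\zeta_l),\qquad \Gamma=\{\zeta:\zeta_i^{d_i}=1\text{ for all }i\}.$$

The $D$ tensors $T(a)$, $a\in\Gamma$, are symmetric terms and are linearly independent. Let $\mathcal K$ be the convex cone generated by all the $T(\zeta)$.

The span of $\mathcal K$ has dimension at most $\prod_i(2d_i-1)$. By Carathéodory's theorem, each element of $\mathcal K$ is a positive combination of at most $c$ generators, where

$$c=\prod_i(2d_i-1). \tag{3}$$

When $l=1$ we may take $c=d$. This follows from Carathéodory's trigonometric moment theorem [6, Chapter 4]: the Fourier coefficients of order at most $d-1$ of a positive measure on the circle are those of a positive measure with at most $d$ atoms.

Fix a point $\eta$ of the torus with $\eta_i^{d_i}\ne1$ for every $i$.

**Lemma 4.2.** *For all sufficiently large $t$ and all sufficiently small $\delta>0$,*

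$$-T(\eta)+t\sum_{b\in\Gamma}T(b)\in\mathcal K, \tag{4}$$

$$T(\eta)-\delta T(a)+\sum_{b\in\Gamma\setminus\{a\}}T(b)\in\mathcal K\qquad\text{for every }a\in\Gamma. \tag{5}$$

*Proof.* It suffices to show that $\sum_bT(b)$ and $T(\eta)+\sum_{b\ne a}T(b)$ lie in the relative interior of $\mathcal K$. Composing $T$ with a linear functional that is nonnegative on $\mathcal K$ gives a nonnegative trigonometric polynomial $g$, of degree at most $d_i-1$ in $\zeta_i$. We must show that $g\equiv0$ if $g$ vanishes on $\Gamma$, and also if $g$ vanishes on $(\Gamma\setminus\{a\})\cup\{\eta\}$.

A nonnegative trigonometric polynomial in one variable, of degree at most $m-1$, vanishes identically if it has $m$ distinct zeros, because every zero is at least double. Applying this one variable at a time settles the first case.

In the second case, the same argument shows that $g$ vanishes on every slice $\zeta_i=b_i$ with $b_i^{d_i}=1$ and $b_i\ne a_i$. On the circle through $\eta$ in the first coordinate direction, $g$ therefore has $d_1$ distinct zeros. Hence $g(a_1,\eta_2,\dots,\eta_l)=0$. Repeating this in the other coordinates gives $g(a)=0$, which reduces us to the first case. $\square$

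## 5. Contact terms of a trace form

Theorem 1.1(ii) is trivial when $D=1$. In Sections 5–7 we therefore order the blocks so that $d_1\ge2$.

Let $X\subset\mathbb R^k$ be a finite set of pairwise nonparallel unit vectors. We say that $X$ is *cut out by quadrics* if every real common zero of the quadratic forms vanishing on $X$ is a multiple of a point of $X$. Put

$$v_y=yy^{\mathsf T},\qquad W=\operatorname{span}_{\mathbb R}\{v_y:y\in X\},\qquad E=W+\mathrm iW.$$

If $X$ is cut out by quadrics, the $v_y$ are the only rank-one orthogonal projections in $W$.

We regard $E$, with the Frobenius norm, as a real Euclidean space of dimension $2\dim W$. It is the real tensor product $W\otimes\mathbb C$. We write $\boxtimes$ for the resulting identification of $W^{\otimes d}\otimes\mathbb C^{\otimes d}$ with $E^{\otimes d}$, so that

$$v^{\otimes d}\boxtimes(z_1\otimes\cdots\otimes z_d)=z_1v\otimes\cdots\otimes z_dv.$$

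Given arguments $Z_{ij}\in E$, with $1\le i\le l$ and $1\le j\le d_i$, set

$$M_i=\operatorname{Re}(Z_{i1}\cdots Z_{id_i}),$$

where the real part is taken entrywise. Let $F\in\mathsf S^{\mathbf d}(E)$ be the average of the multilinear form $\operatorname{tr}(M_1\cdots M_l)$ over permutations within the blocks.

**Lemma 5.1.** *Suppose that $d\ge3$ and that $X$ is cut out by quadrics. Then $\|F\|_\sigma=1$, and every $v_y^{\otimes d}\boxtimes T(\zeta)$ is a contact term of $F$. The symmetric contact terms of $F$ are exactly*

$$v_y^{\otimes d}\boxtimes T(a),\qquad y\in X,\ a\in\Gamma. \tag{6}$$

*Proof.* The inequalities $\|PQ\|\le\|P\|\|Q\|$ and $|\operatorname{tr}PQ|\le\|P\|\|Q\|$ give $\|F\|_\sigma\le1$. On $v_y^{\otimes d}\boxtimes T(\zeta)$, every $M_i$ equals $v_y$, whatever the order of the factors in its block. The value of $F$ there is $1$.

To classify the symmetric contact terms, we first observe the following:

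> If $Z\in E$ and $\|Z\|=\|Z^m\|=1$ for some $m\ge2$, then $Z=bv_y$ with $|b|=1$ and $y\in X$.

Indeed, $1=\|Z^m\|\le\|Z\|_{\rm op}^{m-1}$, so $Z=uu'^*$ for unit vectors $u,u'$. Then $1=\|Z^m\|=|u'^*u|^{m-1}$, so $Z=buu^*$ with $|b|=1$. Since $Z$ is symmetric, the Hermitian matrix $uu^*$ is real. It belongs to $E$, hence to $W$, and is therefore some $v_y$.

Now let $\pm Z_1^{\otimes d_1}\otimes\cdots\otimes Z_l^{\otimes d_l}$ be a contact term, so that $M_i=\operatorname{Re}Z_i^{d_i}$ and $|\operatorname{tr}(M_1\cdots M_l)|=1$.

If $l=1$, then $\|Z_1^{d-1}\|=1$ and $d-1\ge2$. The observation gives $Z_1=b_1v_y$, and $|\operatorname{Re}b_1^d|=1$.

If $l\ge2$, then every $\|M_i\|=1$. Since $d_1\ge2$, the observation gives $Z_1=b_1v_y$ and $M_1=\pm v_y$. Thus $|y^{\mathsf T}M_2\cdots M_ly|=1$. A real symmetric matrix of Frobenius norm one that preserves the length of $y$ must equal $\pm v_y$. Applying this to $M_l,\dots,M_2$ in turn gives $M_i=\pm v_y$ for all $i$. It follows that $Z_i=b_iv_y$ with $b_i^{d_i}=\pm1$. For $d_i\ge2$ this is the observation, and for $d_i=1$ it follows from $\|Z_i\|=\|\operatorname{Re}Z_i\|$.

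In both cases the sign of the contact term is $\prod_ib_i^{d_i}$. The term is therefore (6) with $a_i=b_i^2$. $\square$

## 6. Circuits with few negative coefficients

Call $X$ a *circuit of degree $2d$* if the tensors $y^{\otimes2d}$, $y\in X$, satisfy exactly one nontrivial linear relation up to scale,

$$\sum_{y\in X}\kappa_y\,y^{\otimes2d}=0, \tag{7}$$

and every $\kappa_y$ is nonzero. Equivalently, (7) is the unique relation among the tensors $v_y^{\otimes d}$. Write $X_\pm$ for the sets on which $\kappa$ is positive and negative.

**Lemma 6.1.** *For every integer $q\ge4$ there is a circuit $X$ of degree $2d$, cut out by quadrics, such that*

$$|X|\ge q,\qquad |X_-|\le\frac{4d}{q}|X|,\qquad\dim W\le(2dq)^4.$$

*Proof.* For $t=1,2$, let $\Omega_t\subset\{0,1\}^q$ consist of the vectors with at most $t$ ones, together with the all-ones vector $\mathbf 1$. Define functionals on the functions on $\Omega_1$ and $\Omega_2$ by

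$$\mu_1(f)=\sum_if(e_i)-(q-1)f(0)-f(\mathbf 1),$$

$$\mu_2(f)=\sum_{i<j}f(e_i+e_j)-(q-2)\sum_if(e_i)+\binom{q-1}{2}f(0)-f(\mathbf 1).$$

Evaluation on monomials shows that $\mu_t$ annihilates polynomials of degree at most $t$. Each $\mu_t$ has a nonzero coefficient at every point of $\Omega_t$, and a negative one at a fraction at most $2/q$ of the points.

The squarefree monomials of degree at most $t$ are independent on $\Omega_t\setminus\{\mathbf 1\}$, by triangularity. The monomial $w_1\cdots w_{t+1}$ is the indicator of $\mathbf 1$ on $\Omega_t$. Together, these monomials form a basis of the functions on $\Omega_t$.

Now set

$$\Omega=\Omega_1^{\,2d-1}\times\Omega_2\subset\{0,1\}^{2dq},\qquad\mu=\mu_1^{\otimes(2d-1)}\otimes\mu_2.$$

Products of the basis monomials form a basis of the functions on $\Omega$. Exactly one has degree $2(2d-1)+3=4d+1$, and all the others have smaller degree. So polynomials of degree at most $4d$ span a subspace of codimension at most one.

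A monomial of degree at most $4d$ has degree at most $t$ in some factor $\Omega_t$, and is therefore annihilated by $\mu$. Hence $\mu$ is, up to scale, the unique nonzero functional that annihilates these polynomials. All its coefficients are nonzero. A negative coefficient requires a negative coefficient in one of the $2d$ factors, so the fraction of negative coefficients is at most $4d/q$.

For $w\in\Omega$, let

$$y(w)=\Big(\prod_{i\in S}w_i\Big)_{|S|\le2},\qquad X=\{y(w)/\|y(w)\|:w\in\Omega\}.$$

These vectors are pairwise nonparallel, since $y_\varnothing(w)=1$. The entries of $y(w)^{\otimes2d}$ span exactly the polynomials of degree at most $4d$ on $\Omega$. Normalization rescales the coefficients of a relation by positive numbers. Thus $X$ is a circuit with the sign pattern of $\mu$. Also, $\dim W$ is the dimension of the space of polynomials of degree at most four on $\Omega$, which is at most $(2dq)^4$.

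Finally, let $z\ne0$ be a real common zero of the quadratic forms vanishing on $X$. The equations

$$z_S^2=z_\varnothing z_S,\qquad z_{\{i\}}z_{\{j\}}=z_\varnothing z_{\{i,j\}}\quad(i\ne j)$$

show that $z$ is a multiple of $y(w)$ for some Boolean vector $w$. Inside the Boolean cube, $\Omega_t$ is defined by the equations

$$w_{i_1}\cdots w_{i_{t+1}}(1-w_j)=0\qquad(i_1<\cdots<i_{t+1},\ 1\le j\le q).$$

They have degree at most four, so they are quadratic forms in $y(w)$ that vanish on $X$. Hence $w\in\Omega$. $\square$

## 7. Analogue of Comon's conjecture for nuclear rank

**Proposition 7.1.** *Let $d\ge3$, and let $X$ be a circuit of degree $2d$ that is cut out by quadrics and has $|X_+|\ge D$. With $c$ as in Section 4, there is a tensor $B\in\mathsf S^{\mathbf d}(E)$ such that*

$$\operatorname{snrank}B=D(|X|-1),\qquad\operatorname{nrank}B\le|X|+(c-1)(|X_-|+D).$$

*Proof.* Choose distinct points $y_a\in X_+$, one for each $a\in\Gamma$. Choose $\delta>0$ satisfying (5). For $y\in X_-$, choose pairwise distinct numbers $t_y>\delta$ satisfying (4). For $y\in X$ and $b\in\Gamma$, define

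$$p_{y,b}=\begin{cases}-\delta,&y=y_b,\\ 1,&y=y_a\text{ with }a\ne b,\\ 0,&y\in X_+\setminus\{y_a:a\in\Gamma\},\\ t_y,&y\in X_-.\end{cases}$$

By Lemma 4.2, each tensor

$$T_y=\operatorname{sgn}(\kappa_y)\,T(\eta)+\sum_{b\in\Gamma}p_{y,b}T(b)$$

belongs to $\mathcal K$. Put

$$B=\sum_{y\in X}|\kappa_y|\;v_y^{\otimes d}\boxtimes T_y. \tag{8}$$

The contributions of $T(\eta)$ cancel by (7), leaving

$$B=\sum_{b\in\Gamma}\sum_{y\in X}|\kappa_y|\,p_{y,b}\;v_y^{\otimes d}\boxtimes T(b). \tag{9}$$

Thus $B\in\mathsf S^{\mathbf d}(E)$.

*The nuclear rank.* For all but $|X_-|+D$ points $y$, the tensor $T_y$ is the single term $T(\eta)$. Each remaining $T_y$ is a positive combination of at most $c$ terms $T(\zeta)$. By Lemma 5.1, substituting into (8) writes $B$ as a positive combination of contact terms of $F$. By Lemma 2.1 this decomposition is nuclear, and it has at most the stated length.

*The symmetric nuclear rank.* By Lemmas 2.1 and 5.1, after repeated terms are merged, the symmetric nuclear decompositions of $B$ are exactly the representations

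$$B=\sum_{b\in\Gamma}\sum_{y\in X}\lambda_{y,b}\;v_y^{\otimes d}\boxtimes T(b),\qquad\lambda_{y,b}\ge0. \tag{10}$$

Their length is the number of nonzero coefficients. The $T(b)$ are linearly independent, and (7) is the only relation among the $v_y^{\otimes d}$. Comparing (9) and (10), we see that the identity in (10) holds exactly when there are real numbers $s_b$ with

$$\lambda_{y,b}=|\kappa_y|\big(p_{y,b}+\operatorname{sgn}(\kappa_y)\,s_b\big). \tag{11}$$

Fix $b$. Nonnegativity at $y=y_b$ forces $s_b\ge\delta$.

If $s_b=\delta$, then $\lambda_{y_b,b}=0$ and all the other $\lambda_{y,b}$ are positive. If $s_b>\delta$, then $\lambda_{y,b}>0$ throughout $X_+$. At most one coefficient vanishes on $X_-$, because the $t_y$ are distinct.

Each $b$ therefore contributes at least $|X|-1$ terms. Taking every $s_b=\delta$ attains this bound. $\square$

**Example 7.2.** Take $l=1$ and

$$X=\{(2d+2)^{-1/2}w:w\in\{\pm1\}^{2d+2},\ w_1=1\}.$$

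This set is cut out by the quadrics $y_i^2=y_j^2$, and $W$ consists of the symmetric matrices with constant diagonal. Forms of degree $2d$ span all the characters of even weight except $w_1\cdots w_{2d+2}$. Hence $X$ is a circuit with $\kappa_y=\prod_iw_i$ and $|X_+|=|X_-|=4^d$.

For $d=3$, we have $\dim E=58$ and may take $c=3$. Proposition 7.1 gives $B\in\mathsf S^3(\mathbb R^{58})$ with

$$\operatorname{nrank}B\le128+2\cdot67=262<381=\operatorname{snrank}B.$$

*Proof of Theorem 1.1(ii).* Apply Proposition 7.1 to the circuit of Lemma 6.1. For $q$ large in terms of $\mathbf d$, we have $|X_+|\ge D$ and

$$\frac{\operatorname{snrank}B}{\operatorname{nrank}B}\ge\frac{D(1-1/q)}{1+(c-1)(4d+D)/q}\ge D-\frac{C'}q,$$

where $C'$ depends only on $\mathbf d$. The dimension of $E$ is at most $2(2dq)^4$.

Embedding $E$ isometrically in a larger space changes neither rank. Indeed, orthogonal projection onto $E$ would strictly reduce the weight of any decomposition having a factor outside $E$.

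Given a large $n$, take the largest $q$ with $2(2dq)^4\le n$. Enlarging $C$ covers the remaining values of $n$. $\square$

## 8. Banach's theorem and penalized approximation

The gap in Theorem 1.1 is not confined to exact decompositions of special tensors. For $Y\in\mathsf S^d(\mathbb R^n)$, define

$$\varphi_r(Y)=\min\Big\{\tfrac12\Big\|Y-\sum_{i=1}^r\lambda_iT_i\Big\|^2+\sum_{i=1}^r\lambda_i:\ \lambda_i\ge0,\ T_i\text{ terms}\Big\}.$$

Define $\varphi_r^{\rm sym}(Y)$ in the same way, allowing only symmetric terms. Banach's theorem [1] states that a symmetric tensor attains its spectral norm at a symmetric term. It implies that $\varphi_1=\varphi_1^{\rm sym}$. For larger $r$, the corresponding statement can fail on an open set, even if many more symmetric terms are allowed.

**Theorem 8.1.** *Let $d\ge3$ and $0<\varepsilon<d-1$. For every sufficiently large $n$, there are an integer $r$ and a nonempty open set $\mathcal U\subset\mathsf S^d(\mathbb R^n)$ such that*

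$$\varphi_r(Y)<\varphi^{\rm sym}_{\lfloor(d-\varepsilon)r\rfloor}(Y)\qquad\text{for every }Y\in\mathcal U.$$

*Proof.* By Theorem 1.1, choose $B$ with $r=\operatorname{nrank}B$ and $\operatorname{snrank}B>(d-\varepsilon)r$. Choose a symmetric $F$ with $\|F\|_\sigma\le1$ and $\langle F,B\rangle=\|B\|_*$. Put $Y_0=B+F$. For any $A=\sum_i\lambda_iT_i$,

$$\tfrac12\|Y_0-A\|^2+\sum_i\lambda_i=\|B\|_*+\tfrac12\|F\|^2+\tfrac12\|B-A\|^2+\sum_i\lambda_i\big(1-\langle F,T_i\rangle\big).$$

The last two summands are nonnegative. By Lemma 2.1, they both vanish exactly when the terms with $\lambda_i>0$ form a nuclear decomposition of $B$. This is possible with $r$ arbitrary terms and impossible with $\lfloor(d-\varepsilon)r\rfloor$ symmetric terms.

Comparison with $A=0$ lets us restrict both minimizations to $\sum_i\lambda_i\le\frac12\|Y\|^2$. For $Y$ in a bounded set, both are therefore minima of a continuous function over a fixed compact set. They are attained and depend continuously on $Y$. The required strict inequality holds at $Y_0$, and hence in a neighborhood of $Y_0$. $\square$

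## 9. Base field dependence

For fully symmetric tensors, the gap occurs only over the real field. The following is an immediate consequence of known results, recorded for comparison.

**Proposition 9.1.** *Let $d\ge3$ and $B\in\mathsf S^d(\mathbb C^n)$. Every term in a complex nuclear decomposition of $B$ is a scalar multiple of a $d$th tensor power. In particular, the complex nuclear rank and the complex symmetric nuclear rank of $B$ are equal.*

*Proof.* Assume that $B\ne0$. As in Lemma 2.1, there is a complex symmetric $d$-linear form of norm one that attains its norm at every term of every nuclear decomposition of $B$. For $d\ge3$, such a form attains its norm only at tuples of collinear vectors [7, 2]. $\square$

Thus the symmetric and unrestricted nuclear norms agree over both fields, while the optimal dimension-free factor between the two nuclear ranks of a symmetric tensor of order $d\ge3$ is $1$ over $\mathbb C$ and $d$ over $\mathbb R$.

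We have not determined the optimal factor for complex partially symmetric tensors, nor the least dimension in which the real ranks differ. For $d=3$, Proposition 4.1 and Example 7.2 place that dimension between $3$ and $58$.
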